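\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{One Dollar Short of a Million: \\
A Simpler Counterexample to Breiman's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler bets repeatedly on a favorable coin and wants to reach a target
bankroll in as few rounds as possible, on average. Breiman conjectured that
she can do no better than a \emph{threshold strategy}, which makes Kelly bets
below some threshold and aims straight for the target above it. Hayes refuted
this with a game and an initial bankroll for which the optimal expected time
is at most $13/14$ times that of any threshold strategy.

We give a simpler proof of Hayes's theorem, using a different coin game. From
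a suitable initial bankroll, threshold strategies need at least three rounds
because $(n-1)(n+1)<n^2$, while a fixed proportional bet needs little more
than two on average when $n$ is large. This also replaces $13/14$ by any
constant greater than $2/3$.
\end{abstract}

\section{The Conjecture}

Suppose a coin shows heads with probability $p\in(0,1)$, and bets on heads pay
$b:1$. Before each toss we stake any amount between zero and our current
bankroll. We gain $b$ times the stake on heads, and lose the stake on tails.
The game is \emph{favorable} if $p(b+1)>1$. Starting from a bankroll
$\xi\in(0,1)$, let $\tau$ be the number of rounds until the bankroll is at
least $1$, and let $T(\xi)$ be the infimum of $\Exp\tau$ over all strategies.

Breiman~\cite{Breiman} conjectured that this infimum is attained by a
\emph{threshold strategy}. Such a strategy is specified by a number
$\xi_0\in(0,1)$, and acts on the current bankroll $x$ as follows.
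\begin{itemize}
\item If $x<\xi_0$, it makes the \emph{Kelly bet}~\cite{Kelly}, the one that
maximizes the expected logarithm of the next bankroll.
\item If $x\ge\xi_0$, it stakes $(1-x)/b$, so that heads brings the bankroll
to exactly $1$.
\end{itemize}
A threshold that calls for a stake larger than the bankroll does not define a
legal strategy. One may prefer to read it as an instruction to stake
everything; our results hold under that reading too.

Hayes~\cite[Theorem 1.1]{Hayes} disproved the conjecture by showing that, for
some favorable game and initial bankroll $\xi$, the value $T(\xi)$ is at most
$13/14$ times the expected time of any threshold strategy. We reprove his
theorem in the following stronger form.

\begin{theorem}\label{thm:main}
Let $n\ge4$ be an integer. The game with $p=(n-1)/(n+1)$ and odds $n:1$ is
favorable. From the initial bankroll $\xi=1/n^2$, every threshold strategy has
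$\Exp\tau\ge3$, while
\[
T(\xi)\le\frac{2(n+1)}{n-3}.
\]
In particular, for $n=19$, the value $T(\xi)$ is at most $5/6<13/14$ times the
expected time of any threshold strategy. For large enough $n$, the same holds
with $5/6$ replaced by any given constant greater than $2/3$.
\end{theorem}

To see the idea, take $n=1000$ and rescale, so that we start with \$1 and want
\$1{,}000{,}000. A threshold player opens with the Kelly bet of $99.8$ cents,
and has \$999 if she wins. Even if she then stakes everything and wins again,
she has only \$999{,}999. A player who always stakes $99.9\%$ of her bankroll
goes from \$1 to \$1000 to \$1{,}000{,}000, unless she meets one of the rare
tails.

Hayes works with $p=2/3$, odds $2:1$ and $\xi=7/18$. He determines several
exact values of $T$ by a supermartingale argument, restricts the possible
thresholds, and evaluates the remaining threshold strategies case by case. Our
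proof needs no exact value of $T$, and never computes the expected time of a
threshold strategy. We borrow from him the device of choosing the odds so that
a proportional bet turns the logarithm of the bankroll into a simple random
walk. In his game that bet is the Kelly bet, and in ours it is slightly
larger. Earlier, Aucamp~\cite{Aucamp} showed that Kelly betting minimizes the
expected time if overshooting the target earns a time rebate, and noted that
it generally does not otherwise. Ekhad and Zeilberger~\cite{EZ} study
threshold strategies with integer stakes by computer.

\section{Preliminaries}

We need two standard facts. First, in a favorable game, the concave function
$p\log(1+bf)+(1-p)\log(1-f)$ of the staked fraction $f$ has derivative zero
when $1+bf=p(b+1)$. Hence
\begin{equation}\label{eq:kelly}
\text{a winning Kelly bet multiplies the bankroll by } p(b+1).
\end{equation}
The second fact is an easy case of Wald's identity.

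\begin{lemma}\label{lem:walk}
Let $(S_t)$ be a random walk with $S_0=-2$, whose steps are independent and
identically distributed on a finite set of integers, none exceeding $1$. If
the mean step $\mu$ is positive, then the hitting time $\tau$ of $0$ satisfies
$\Exp\tau\le2/\mu$.
\end{lemma}

\begin{proof}
The walk cannot jump over $0$, and its $t$th step is independent of the event
$\{\tau\ge t\}$. So for every $N$,
\[
0\ge\Exp S_{\min(\tau,N)}=-2+\mu\sum_{t=1}^{N}\Prob(\tau\ge t).
\]
As $N\to\infty$, the sum tends to $\Exp\tau$.
\end{proof}

\section{Counterexample}

Fix $n\ge4$, and take $p=(n-1)/(n+1)$, $b=n$ and $\xi=1/n^2$. This game is
favorable, since $p(b+1)=n-1>1$.

\begin{lemma}\label{lem:lower}
In this game, every threshold strategy started from $\xi$ has $\Exp\tau\ge3$.
\end{lemma}

\begin{proof}
No round multiplies the bankroll by more than $n+1$, so the target is out of
reach in the first round. A legal threshold strategy must therefore open with
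the Kelly bet. (Staking everything instead leads to ruin with positive
probability, and so to $\Exp\tau=\infty$.) By~\eqref{eq:kelly}, the bankroll
is at most $(n-1)/n^2$ after one round, and hence at most
\[
\frac{(n-1)(n+1)}{n^2}<1
\]
after two. Thus $\tau\ge3$, however the coin falls.
\end{proof}

\begin{lemma}\label{lem:upper}
In this game, $T(\xi)\le 2(n+1)/(n-3)$.
\end{lemma}

\begin{proof}
Always stake the fraction $1-1/n$ of the bankroll. Heads multiplies the
bankroll by $n$, and tails divides it by $n$. Its base-$n$ logarithm is
therefore a random walk from $-2$, with steps $\pm1$ of mean
$2p-1=(n-3)/(n+1)$. Now apply Lemma~\ref{lem:walk}.
\end{proof}

The ratio of these two bounds is $\frac23\cdot\frac{n+1}{n-3}$, which equals
$5/6$ at $n=19$ and tends to $2/3$ as $n\to\infty$. This completes the proof of
Theorem~\ref{thm:main}, and hence of Hayes's theorem.

\medskip

The long odds serve only to keep the arithmetic simple. As a supplement, we
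show that the same argument works for even-money bets, the example with which
Breiman opens his paper.

\begin{theorem}
For every $\varepsilon>0$, there are a favorable game with odds $1:1$ and an
initial bankroll $\xi$ such that $T(\xi)\le2+\varepsilon$, while every
threshold strategy has $\Exp\tau\ge3$.
\end{theorem}

\begin{proof}
Let $k\ge2$ be an integer. The polynomial $(1-p)(1+p)^k$ exceeds $1$ at $p=1/2$
and vanishes at $p=1$, so we can choose $p\in(1/2,1)$ with $1-p=(1+p)^{-k}$.
Let $\xi=(1+p)^{-2}$, which is less than $1/2$. As in Lemma~\ref{lem:lower}, a
threshold strategy with finite expected time opens with the Kelly bet.
By~\eqref{eq:kelly}, after two rounds it has at most
$2p\cdot2\cdot\xi=4p/(1+p)^2<1$.

If we always stake the fraction $p$ instead, the base-$(1+p)$ logarithm of the
bankroll is a random walk from $-2$ with steps $+1$ and $-k$. Its mean step is
$1-(k+1)(1-p)\ge1-(k+1)(2/3)^k$, which tends to $1$. For large $k$,
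Lemma~\ref{lem:walk} gives $T(\xi)\le2+\varepsilon$.
\end{proof}

Hayes asked for the best constant that can replace $13/14$. Our examples show
that the infimum of such constants is at most $2/3$. We do not know whether
any coin game does better.

\end{document}
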